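\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\nul}{nul}
\newcommand{\SU}{\mathbf{SU}(N)}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fm}{\mathfrak m}
\newcommand{\ft}{\mathfrak t}
\newcommand{\Fs}{\mathcal F_\sigma}
\newcommand{\J}{\mathcal J}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Quantum Splines as Generic Limits of Fourth-Order Gradient Flows}
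\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Lue, and Tran introduced a gradient flow on $\SU$ for constructing quantum splines. For classical initial data satisfying compatibility conditions, they proved global existence and subconvergence to a piecewise Riemannian cubic joined to the targets by geodesics. These geodesics need not be minimizing, and we show that, whatever the targets, the flow has infinitely many equilibria which are not quantum splines. We prove that the flow nevertheless converges to a quantum spline outside a set of initial data of codimension two, and that this codimension is optimal for every value of the penalty parameter. For the pure-state targets of Brody, Holm, and Meier the optimal codimension is one. The initial data are only required to have finite energy. For almost every choice of targets and boundary Hamiltonians, an open dense set of initial data leads to strict local minimizers.
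\end{abstract}

\tableofcontents

\section{Introduction}

A quantum spline, in the sense of Brody, Holm, and Meier \cite{BHM12}, is a unitary evolution that comes close to given targets at given times while its Hamiltonian changes as little as possible. Let $G=\SU$, $N\ge2$, carry the bi-invariant metric given by $\langle A,B\rangle=\operatorname{Re}\tr(B^*A)$, and let $\fg=\mathfrak{su}(N)$. Let $K\ne G$ be a closed subgroup with Lie algebra $\fk$, and put $\fm=\fk^\perp$. The targets lie in $M=G/K$, whose metric is chosen so that $\pr:G\to M$ is a Riemannian submersion. The two main examples are the following.
\begin{itemize}
\item \emph{Gates}: $K=\{\mathrm{Id}\}$ and $M=\SU$. This is the setting of \cite{LLT26}.
\item \emph{Pure states}: $K$ is the stabilizer of a ray $[\psi_0]$, $M=\mathbb{CP}^{N-1}$, and $\pr U=[U\psi_0]$. Up to normalizing constants, this is the setting of \cite{BHM12}.
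\end{itemize}

Fix times $x_0<\dots<x_q$ with $q\ge1$, a point $p_0\in G$, a traceless Hermitian matrix $H_0$, targets $\phi_1,\dots,\phi_q\in M$, and $\sigma>0$. Write $I=[x_0,x_q]$ and $I_l=[x_{l-1},x_l]$. A curve $U\in W^{2,2}(I;G)$ determines its Hamiltonian through the Schr\"odinger equation $\partial_xU=-\ii HU$. It is \emph{admissible} if
\[
U(x_0)=p_0,\qquad H(x_0)=H_0 .
\]
This is the \emph{free} case. In the \emph{clamped} case we also prescribe $H(x_q)=H_q$. A \emph{quantum spline} is an admissible critical point of
\begin{equation}\label{eq:J}
\J(U)=\frac12\int_I|\partial_xH|^2\,dx+\frac1{2\sigma^2}\sum_{l=1}^q\dist_M^2\bigl(\pr U(x_l),\phi_l\bigr).
\end{equation}

Lin, Lue, and Tran \cite{LLT26}, building on Lin and Tran \cite{LT26}, replace each squared distance in \eqref{eq:J} by the Dirichlet integral of an auxiliary curve $V_l$ from the target to $U(x_l)$, and study the gradient flow of the resulting energy. Their Theorem 2.1 concerns gates and initial data of class $C^{4,\alpha_1}\times C^{2,\alpha_2}$ on each segment, subject to compatibility conditions. It provides a global solution and a sequence of times along which $U$ tends to a piecewise Riemannian cubic and each $V_l$ tends to a geodesic.

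The introduction of \cite{LLT26} identifies all such limits with quantum splines. However, the length of $V_l$ equals the distance in \eqref{eq:J} only if $V_l$ is minimizing. We show that a limit with a non-minimizing $V_l$ is never a critical point of $\J$, and that such limits always exist. One therefore has to ask for which initial data the flow solves the problem it was designed for.

Our main result, Theorem \ref{thm:main}, gives a sharp bound on the exceptional set. Define
\begin{equation}\label{eq:kappa}
\kappa(M)=\min\{\ind\gamma:\ \gamma:[0,1]\to M\text{ is a non-minimizing geodesic}\},
\end{equation}
where $\ind$ is the Morse index with fixed endpoints. The initial data whose limit is not a quantum spline form a set of codimension at least $\kappa(M)$. This number is $2$ for gates and $1$ for pure states, and in both cases the bound is attained for every $\sigma$. No genericity or smallness is assumed of the targets. To prove this we construct the flow on the whole space of finite-energy configurations, which also removes the regularity and compatibility hypotheses of \cite{LLT26}.

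Several of the methods are borrowed. The local theory uses maximal H\"older regularity as in Lunardi \cite{Lu95}, together with Angenent's parameter trick \cite{An90}. Convergence of whole trajectories is needed as an intermediate step. We obtain it by Simon's method \cite{Si83}, whose use for spline flows was proposed in \cite{LT26}. Avoidance of saddle points by means of center-stable manifolds is familiar in finite-dimensional optimization \cite{LSJR16}. Pulling back stable manifolds under a parabolic semiflow goes back to Henry \cite{He81}; see Weber \cite{We13} for the heat flow of loops. The Dirichlet quotient argument is that of Bardos and Tartar \cite{BT73}, adapted here to coefficients that are singular at the initial time. The ingredients particular to this problem are the index bound of Lemma \ref{lem:index} and the constructions of \S\ref{sec:spurious}. For the variational theory of Riemannian cubics and splines, including minimizers, the Palais--Smale condition, and targets in homogeneous spaces, see \cite{NHP89,GGP03,GHMRV12,BHM13,Sc13,HRW19}.

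We shall work in the left trivialization. Put
\[
\xi=U^{-1}\partial_xU,\qquad \mu=\xi''+[\xi,\xi'] ,
\]
where a prime denotes the derivative along the curve. Differentiating $-\ii H=U\xi U^{-1}$ gives
\begin{equation}\label{eq:H}
-\ii H'=U\xi'U^{-1},\qquad -\ii H''=U\mu U^{-1}.
\end{equation}
The Levi-Civita connection and the curvature are $D_x(Ua)=U(a'+\frac12[\xi,a])$ and $R(a,b)c=-\frac14[[a,b],c]$. Hence
\begin{equation}\label{eq:cov}
D_xU_x=U\xi',\quad D_x^2U_x=U\bigl(\mu-\tfrac12[\xi,\xi']\bigr),\quad D_x^3U_x+R(D_xU_x,U_x)U_x=U\mu'.
\end{equation}

\section{Quantum Splines as Limits of the Gradient Flow}

We parametrize every auxiliary curve by $s\in[0,1]$. The energy space is
\begin{align*}
\Theta=\bigl\{z=(U,V_1,\dots,V_q):\ &U\text{ is admissible},\ V_l\in W^{1,2}([0,1];G),\\
&\pr V_l(0)=\phi_l,\ V_l(1)=U(x_l)\bigr\},
\end{align*}
with the topology of $W^{2,2}\times(W^{1,2})^q$. It is a Hilbert manifold; see \S\ref{sec:prep}. With $\eta_l=V_l^{-1}V_l'$, the energy is
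\[
\Fs(z)=\frac12\int_I|\xi'|^2\,dx+\frac1{2\sigma^2}\sum_{l=1}^q\int_0^1|\eta_l|^2\,ds .
\]
Its gradient flow consists of the equations
\begin{align}
\partial_tU&=-D_x^3U_x-R(D_xU_x,U_x)U_x=-U\mu' &&\text{on each }I_l,\label{eq:U}\\
\partial_tV_l&=\sigma^2D_s\partial_sV_l=\sigma^2V_l\eta_l' &&\text{on }[0,1],\label{eq:V}
\end{align}
the constraint $z(t)\in\Theta$, and the natural boundary conditions
\begin{align}
&\Delta_l\xi'=0\quad(1\le l<q),\qquad \xi'(x_q)=0\ \text{ in the free case},\label{eq:bc1}\\
&\Delta_l\mu+\sigma^{-2}\eta_l(1)=0,\qquad \eta_l(0)\in\fm\qquad(1\le l\le q).\label{eq:bc2}
\end{align}
Here $\Delta_lf=f(x_l^+)-f(x_l^-)$, with the convention $\mu(x_q^+)=0$. A \emph{solution} on $[0,T)$ is a continuous map $z:[0,T)\to\Theta$ such that $U$ is smooth on each $(0,T)\times I_l$, each $V_l$ is smooth on $(0,T)\times[0,1]$, and \eqref{eq:U}--\eqref{eq:bc2} hold for $t>0$. In particular $U(t,\cdot)\in C^2(I)$ for $t>0$.

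\begin{remark}
For gates in the free case, \eqref{eq:cov} shows that this is exactly the system of \cite{LLT26}, and the solutions constructed there are solutions in the present sense. The second terminal condition in \cite{LLT26} fixes the matrix $\partial_xU(t,x_q)$. A nonzero matrix is not tangent to $G$ at every point, so that condition also restricts the moving endpoint $U(t,x_q)$. We fix the terminal Hamiltonian instead. The two problems coincide when the prescribed value is zero.
\end{remark}

An \emph{equilibrium} is a stationary solution. Equivalently, \eqref{eq:bc1} holds and
\begin{equation}\label{eq:equil}
\eta_l\in\fm\text{ is constant},\qquad \xi''+[\xi,\xi']=\sigma^{-2}\sum_{j\ge l}\eta_j\ \text{ on }I_l\qquad(1\le l\le q).
\end{equation}
Then $\gamma_l=\pr V_l$ is a geodesic of length $|\eta_l|$ from $\phi_l$ to $\pr U(x_l)$.

\begin{definition}[Regular and spurious equilibria]
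An equilibrium is \emph{regular} if every $\gamma_l$ remains minimizing slightly beyond $s=1$. It is \emph{spurious} if some $\gamma_l$ is not minimizing.
\end{definition}

By Lemma \ref{lem:spline} below, the curve $U$ of a regular equilibrium is a quantum spline, and that of a spurious equilibrium is not.

\begin{definition}[Codimension]
A subset of $\Theta$ has \emph{codimension at least $k$} if it is contained in a countable union of embedded $C^1$ submanifolds, each of finite codimension at least $k$.
\end{definition}

For $k\ge1$ such a set is meagre. Since $\Theta$ is a complete metric space, its complement is then dense.

\begin{theorem}\label{thm:main}
Let $\sigma>0$ and the remaining data be arbitrary, in either the free or the clamped case. Let $\kappa=\kappa(M)$; then $\kappa=2$ for gates and $\kappa=1$ for pure states.
\begin{itemize}
\item[(i)] Every $z_0\in\Theta$ is the initial value of a unique solution on $[0,\infty)$. As $t\to\infty$, it converges to an equilibrium $z_\infty=(U_\infty,V_{1,\infty},\dots,V_{q,\infty})$, with all derivatives on each segment.
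\item[(ii)] For $z_0$ outside a set of codimension at least $\kappa$, the limit is regular. In particular $U_\infty$ is a quantum spline and $\J(U_\infty)=\Fs(z_\infty)$. If $\kappa\ge1$, the initial data with regular limit contain an open dense subset of $\Theta$.
\item[(iii)] Let $\kappa\ge1$. For $z_0$ outside a set of codimension at least $1$, $U_\infty$ is a quantum spline with nonnegative second variation. For almost every choice of $H_0,\phi_1,\dots,\phi_q$ (and $H_q$), this set can be taken closed, and outside it $z(t)$ converges exponentially in $\Theta$ and $U_\infty$ is a strict local minimizer of $\J$.
\item[(iv)] There are spurious equilibria of arbitrarily large energy.
\item[(v)] Suppose that $\fk=0$ or $[\fm,\fm]\subset\fk$, as holds for gates and pure states, or else that $\sigma$ is sufficiently large. Then $H_0,\phi_1,\dots,\phi_q$ (and $H_q$) can be chosen so that all points of a nonempty $C^1$ submanifold of codimension $\kappa$ flow to a spurious equilibrium. For these data, $\kappa$ cannot be replaced by $\kappa+1$ in (ii).
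\end{itemize}
\end{theorem}

\begin{remark}
On a simply connected compact symmetric space, cut points are first conjugate points \cite{Cr62}, so $\kappa\ge1$. This covers targets in complex Grassmannians. For gates modulo a phase, where $K$ is the center of $G$, one has $\kappa=0$ by Lemma \ref{lem:kappa}. In that case (v) gives an open set of initial data on which the method fails.
\end{remark}

\section{Solutions to the Gradient Flow and Their Limits}

The proof has three stages.
\begin{description}
\item[1.] The semiflow (\S\ref{sec:prep}--\S\ref{sec:long}). The space $\Theta$ is modelled on a Hilbert Lie algebra, in which all constraints are linear. The whole coupled system is then governed by one symmetric form satisfying a G\aa rding inequality, despite the different orders of \eqref{eq:U} and \eqref{eq:V}.
\item[2.] The exceptional set (\S\ref{sec:stable}--\S\ref{sec:index}). Equilibria of index at least $k$ attract a set of codimension at least $k$. An equilibrium which is not regular has index at least $\kappa$.
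\item[3.] Optimality (\S\ref{sec:spurious}). The topology of the path space forces spurious equilibria to exist. A large initial Hamiltonian produces one of index exactly $\kappa$.
\end{description}

\subsection{The Preparatory Steps}\label{sec:prep}

Let $\mathbb A=W^{2,2}(I;M_N(\mathbb C))\times W^{1,2}([0,1];M_N(\mathbb C))^q$, with norm $\|\cdot\|$. Componentwise multiplication is continuous on $\mathbb A$, and $\Theta$ is closed in $\mathbb A$. Since $\xi(x_0)$ is prescribed, the sublevel sets of $\Fs$ are bounded. Since inverses in $G$ are adjoints, $\Fs$ is the restriction of a continuous real polynomial on $\mathbb A$.

Let $X\subset\mathbb A$ consist of the $\fg$-valued $y=(u,v_1,\dots,v_q)$ with
\[
u(x_0)=u'(x_0)=0,\qquad v_l(0)\in\fk,\qquad v_l(1)=u(x_l),
\]
and with $u'(x_q)=0$ in the clamped case. This space is closed under the pointwise bracket. Let $Y=L^2(I;\fg)\times L^2([0,1];\fg)^q$, with
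\[
(y,\tilde y)=\int_I\langle u,\tilde u\rangle+\sigma^{-4}\sum_l\int_0^1\langle v_l,\tilde v_l\rangle,\qquad \|y\|_0^2=(y,y).
\]
Then $X\subset Y\subset X^*$, and the first inclusion is dense and compact. For $\zeta,y\in X$ we have $\|[\zeta,y]\|_0\le C\|\zeta\|_0\|y\|$. The operator $\ad\zeta$ is skew for $(\cdot,\cdot)$, so it extends to $X^*$ with norm at most $C\|\zeta\|$. The differential of the exponential is given by
\[
e^{-\zeta}\partial e^\zeta=\Gamma(\zeta)\partial\zeta,\qquad \Gamma(\zeta)=\sum_{k\ge0}\frac{(-\ad\zeta)^k}{(k+1)!}.
\]
The operator $\Gamma(\zeta)$ acts on $X$ and on $X^*$, and its transpose is $\Gamma(-\zeta)$.

The Hamiltonian of $Ue^u$ is $H+\ii U(\Gamma(-u)u')U^{-1}$. Hence $ze^\zeta\in\Theta$ for $z\in\Theta$ and $\zeta\in X$. Conversely, if $\tilde z\in\Theta$ is uniformly close to $z$, then $\log(z^{-1}\tilde z)\in X$. The maps $\zeta\mapsto ze^\zeta$, for small $\zeta$, are therefore charts of an analytic Hilbert manifold structure on $\Theta$. We identify $T_z\Theta=zX$ with $X$.

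Let $\Lambda(z)y$ and $Q_z(y)$ be the first and second derivatives of $\Fs(ze^{\eps y})$ at $\eps=0$. Let $A_z:X\to X^*$ be the symmetric operator of $Q_z$. The function $E_z(\zeta)=\Fs(ze^\zeta)$ is analytic and
\begin{equation}\label{eq:chart}
dE_z(\zeta)=\Gamma(-\zeta)\Lambda(ze^\zeta),\qquad d^2E_z(0)=A_z.
\end{equation}
Differentiating the first identity at $\zeta=0$ gives
\begin{equation}\label{eq:dLambda}
\frac d{d\eps}\Big|_{\eps=0}\Lambda(ze^{\eps y})\tilde y=Q_z(y,\tilde y)+\tfrac12\Lambda(z)[y,\tilde y].
\end{equation}
Along $ze^{\eps y}$ we have $\partial_\eps\xi=\chi:=u'+[\xi,u]$, $\partial_\eps^2\xi=[\chi,u]$, and $\partial_\eps\eta_l=v_l'+[\eta_l,v_l]$. Consequently
\begin{align}
\Lambda(z)y&=\int_I\bigl(\langle\xi',u''\rangle-\langle[\xi,\xi'],u'\rangle\bigr)+\sigma^{-2}\sum_l\int_0^1\langle\eta_l,v_l'\rangle,\label{eq:first}\\
Q_z(y)&=\int_I\bigl(|\chi'|^2+\langle\xi',[\chi,u]'\rangle\bigr)+\sigma^{-2}\sum_l\mathcal I_{\eta_l}(v_l),\label{eq:second}
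\end{align}
where $\mathcal I_\eta(v)=\int_0^1\langle v'+[\eta,v],v'\rangle$.

\begin{lemma}[G\aa rding inequality]
For every $b>0$ there are $c_0,C_0>0$ such that
\begin{equation}\label{eq:garding}
Q_z(y)+C_0\|y\|_0^2\ge c_0\|y\|^2\qquad\text{whenever }\Fs(z)\le b,\ y\in X.
\end{equation}
\end{lemma}

\begin{proof}
Here $\xi$ is bounded in $W^{1,2}$ and $\eta_l$ in $L^2$. By \eqref{eq:second}, $Q_z(y)$ differs from $\|u''\|_{L^2}^2+\sigma^{-2}\sum_l\|v_l'\|_{L^2}^2$ by at most $C\|y\|(\|u\|_{C^1}+\sum_l\|v_l\|_{C^0})$. By compactness of the Sobolev embeddings, the last factor is at most $\eps\|y\|+C_\eps\|y\|_0$ for every $\eps>0$.
\end{proof}

Thus $A_z$ is Fredholm of index zero, and its eigenvalues tend to $+\infty$. Its eigenvectors form an orthogonal basis of $Y$, of $X$ with the inner product $Q_z+C_0(\cdot,\cdot)$, and of $X^*$ with the dual inner product. In particular $-A_z$ generates an analytic semigroup on $X^*$ with dense domain $X$. For an equilibrium $z$, let $\ind z$ be the number of negative eigenvalues. We call $z$ \emph{nondegenerate} if $\ker A_z=0$.

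For a curve $z(t)$ in $\Theta$ we always write $w=z^{-1}\dot z\in X$.

\begin{lemma}[Weak form]\label{lem:weak}
A curve $z\in C^\infty((0,T);\Theta)$ is smooth on each segment and satisfies \eqref{eq:U}--\eqref{eq:bc2} if and only if
\begin{equation}\label{eq:flow}
w=-\Lambda(z)\quad\text{in }X^*.
\end{equation}
For solutions of \eqref{eq:flow}, convergence in $C^\infty([t_1,t_2];\mathbb A)$ implies convergence of all derivatives on each segment.
\end{lemma}

\begin{proof}
Testing \eqref{eq:flow} with functions supported inside one segment gives
\[
\xi'''=-U^{-1}\dot U-[\xi,\xi']',\qquad \eta_l'=\sigma^{-2}V_l^{-1}\dot V_l
\]
in distributions. Suppose that $U$ is smooth in $t$ with values in $W^{m,2}(I_l)$, where $m\ge2$. Then $\xi'''$ is smooth with values in $W^{m-3,2}$, hence $\xi$ with values in $W^{m,2}$. Since $U'=U\xi$, $U$ is smooth with values in $W^{m+1,2}$. The same induction applies to $V_l$. Each step is continuous in the corresponding norms, which proves the last assertion.

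For piecewise smooth $z$, integration by parts turns \eqref{eq:first} into
\[
\sum_l\Bigl(\int_{I_l}\langle\mu',u\rangle+\bigl[\langle\xi',u'\rangle-\langle\mu,u\rangle\bigr]_{x_{l-1}}^{x_l}
-\sigma^{-2}\int_0^1\langle\eta_l',v_l\rangle+\sigma^{-2}\bigl[\langle\eta_l,v_l\rangle\bigr]_0^1\Bigr).
\]
The integrals give \eqref{eq:U} and \eqref{eq:V}. The boundary terms vanish for all $y\in X$ exactly when \eqref{eq:bc1} and \eqref{eq:bc2} hold.
\end{proof}

Every solution is smooth as a map $(0,T)\to\Theta$, so it satisfies \eqref{eq:flow}. The equilibria are the zeros of $\Lambda$.

\subsection{The Short-Time Existence in the Energy Space}

For a Banach space $Z$ and $0<\tau\le1$, let $\mathbb E(Z)$ consist of the $f\in C([0,\tau];Z)$ for which
\[
\|f\|_{\mathbb E(Z)}=\sup_t\|f(t)\|_Z+\sup_{0<t_1<t_2\le\tau}\Bigl(\frac{t_1}{t_2-t_1}\Bigr)^{1/2}\|f(t_2)-f(t_1)\|_Z
\]
is finite. We use the following linear result \cite[Theorem 4.3.5 and Corollary 4.3.6]{Lu95}. Let $-A$ generate an analytic semigroup on $X^*$ with dense domain $X$. For $\zeta_0\in X$ and $f\in\mathbb E(X^*)$, the problem $\dot\zeta+A\zeta=f$, $\zeta(0)=\zeta_0$ has a unique solution $\mathcal R(\zeta_0,f)\in\mathbb E(X)\cap C^1([0,\tau];X^*)$, and
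\begin{equation}\label{eq:maxreg}
\|\mathcal R(\zeta_0,f)\|_{\mathbb E(X)}\le C\bigl(\|\zeta_0\|+\|f\|_{\mathbb E(X^*)}\bigr).
\end{equation}
Extending $f$ by the constant $f(\tau)$ shows that $C$ can be taken independent of $\tau\le1$.

\begin{theorem}[Local solutions]\label{thm:local}
Solutions are determined by their initial values. Every $\bar z\in\Theta$ has a neighbourhood $O$ and a time $\tau>0$ such that the solution $z(t)=S_tz_0$ exists on $[0,\tau)$ for all $z_0\in O$. Moreover:
\begin{itemize}
\item[(a)] $(t,z_0)\mapsto S_tz_0$ is smooth on $(0,\tau)\times O$;
\item[(b)] $S_tz_0$ and $dS_t(z_0)y$ are continuous in $(t,z_0,y)\in[0,\tau)\times O\times X$;
\item[(c)] $t\|w(t)\|\to0$ as $t\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $z=\bar ze^\zeta$ and $A=A_{\bar z}$. By \eqref{eq:chart}, equation \eqref{eq:flow} becomes
\[
\dot\zeta=F(\zeta):=-\bigl(\Gamma(-\zeta)\Gamma(\zeta)\bigr)^{-1}dE_{\bar z}(\zeta).
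\]
The map $F$ is analytic from a ball of $X$ to $X^*$. Since $\Gamma(-\zeta)\Gamma(\zeta)=1+O(\|\zeta\|^2)$, we have $F(\zeta)=F(0)-A\zeta+\mathcal N(\zeta)$, where $\mathcal N$ is a convergent power series starting in degree two.

\smallskip\noindent\textbf{$\bullet$ Uniqueness.}
On a small ball of $X$, \eqref{eq:garding} gives $\langle F(\zeta_1)-F(\zeta_2),\zeta_1-\zeta_2\rangle\le C_0\|\zeta_1-\zeta_2\|_0^2$. By Gr\"onwall's inequality, solutions with values in this ball are unique in $C([0,\tau];X)\cap C^1((0,\tau];X^*)$. Since $\bar z$ is arbitrary, uniqueness follows in general.

\smallskip\noindent\textbf{$\bullet$ Existence.}
For $\lambda$ near $1$, the solutions of $\dot\zeta=\lambda F(\zeta)$, $\zeta(0)=\zeta_0$ in $\mathbb E(X)$ are the fixed points of
\[
\mathcal G(\zeta)=\mathcal R\bigl(\zeta_0,\ \lambda F(0)+(1-\lambda)A\zeta+\lambda\mathcal N(\zeta)\bigr).
\]
A bounded multilinear map $X^k\to X^*$ induces a map $\mathbb E(X)^k\to\mathbb E(X^*)$ of no larger norm. Thus $\mathcal N$ induces an analytic map on the ball of small radius $r$ in $\mathbb E(X)$, with Lipschitz constant $O(r)$ uniformly in $\tau$. Fix $r$, and restrict $|\lambda-1|$, so that $\mathcal G$ has Lipschitz constant at most $\frac12$ on this ball.

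For a constant $f\in X^*$ we have $\|\mathcal R(0,f)\|_{\mathbb E(X)}\to0$ as $\tau\to0$. Indeed, the norm is $O(\tau)$ if $f\in X$, and the general case follows from density and \eqref{eq:maxreg}. Hence $\|\mathcal G(0)\|_{\mathbb E(X)}\le r/4$ when $\tau$ and $\|\zeta_0\|$ are small. The contraction principle gives a fixed point $\zeta(\cdot;\lambda,\zeta_0)\in\mathbb E(X)$ depending smoothly on $(\lambda,\zeta_0)$. This proves (b).

\smallskip\noindent\textbf{$\bullet$ Smoothness.}
By uniqueness, $\zeta(\lambda t;1,\zeta_0)=\zeta(t;\lambda,\zeta_0)$ whenever both sides are defined. This gives (a), so $z$ is a solution by Lemma \ref{lem:weak}. It also gives $t\dot\zeta(t)=\partial_\lambda\zeta(t;1,\zeta_0)$. The right-hand side belongs to $\mathbb E(X)$ and vanishes at $t=0$, which proves (c).
\end{proof}

For a smooth family of solutions depending on $\eps$, the field $y=z^{-1}\partial_\eps z$ satisfies $\dot y=\partial_\eps w+[y,w]$. By \eqref{eq:dLambda} and \eqref{eq:flow}, $\partial_\eps w=-A_zy+\frac12[w,y]$. The linearized flow is therefore
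\begin{equation}\label{eq:lin}
\dot y+A_{z(t)}y+\tfrac12[w,y]=0 .
\end{equation}

\subsection{The Long-Time Existence and Convergence}\label{sec:long}

We have $\frac d{dt}\Fs(z)=-\|w\|_0^2$. Equation \eqref{eq:lin} with $y=w$ gives $\frac d{dt}\|w\|_0^2=-2Q_z(w)$. Hence, by \eqref{eq:garding},
\begin{equation}\label{eq:lyap}
\frac d{dt}\bigl(2C_0\Fs(z)+\|w\|_0^2\bigr)\le-2c_0\|w\|^2\qquad(t>0).
\end{equation}
If a solution exists on $[0,T)$ with $T<\infty$, then $\dot z=zw$ belongs to $L^2(T/2,T;\mathbb A)$. So $z(t)$ has a limit in $\Theta$ as $t\to T$, and Theorem \ref{thm:local} continues the solution past $T$. All solutions are thus global. By composition, properties (a) and (b) hold for all times and on all of $\Theta$.

\begin{lemma}[Compactness]\label{lem:PS}
If $\Fs(z_n)$ is bounded and $\Lambda(z_n)\to0$ in $X^*$, then a subsequence converges in $\Theta$ to an equilibrium.
\end{lemma}

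\begin{proof}
A subsequence converges weakly in $\mathbb A$, and strongly in $C^1\times(C^0)^q$, to some $z\in\Theta$. For large $n$, $\zeta_n=\log(z^{-1}z_n)$ is bounded in $X$ and tends to $0$ in $Y$, hence weakly in $X$. The energies of $ze^{\eps\zeta_n}$, $0\le\eps\le1$, are bounded. Therefore
\[
c_0\|\zeta_n\|^2-C_0\|\zeta_n\|_0^2\le\int_0^1Q_{ze^{\eps\zeta_n}}(\zeta_n)\,d\eps=\Lambda(z_n)\zeta_n-\Lambda(z)\zeta_n\longrightarrow0 .
\]
Thus $z_n\to z$ in $\Theta$, and $\Lambda(z)=0$ by continuity.
\end{proof}

We recall the \L ojasiewicz--Simon inequality in the form of \cite[Theorem 1]{FM20}. If $E$ is analytic near $0\in X$, $dE(0)=0$, and $d^2E(0):X\to X^*$ is Fredholm of index zero, then $|E(\zeta)-E(0)|^\theta\le C\|dE(\zeta)\|_{X^*}$ near $0$ for some $\theta\in[\frac12,1)$. By \eqref{eq:chart}, every equilibrium $z_*$ has a neighbourhood on which
\begin{equation}\label{eq:LS}
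|\Fs(z)-\Fs(z_*)|^\theta\le C\|\Lambda(z)\|_{X^*}.
\end{equation}
So $\Fs$ is locally constant on the set of equilibria. By Lemma \ref{lem:PS}, it has finitely many critical values below any level.

\begin{lemma}[Trapping]\label{lem:trap}
Let $z_*$ be an equilibrium and $\eps>0$. There is $\delta\in(0,\eps)$ with the following property. If a solution satisfies $\Fs(z(t))\ge\Fs(z_*)$ for all $t$, and $\|z(t_0)-z_*\|+\|w(t_0)\|_0<\delta$ for some $t_0>0$, then $\int_{t_0}^\infty\|\dot z\|\,dt<\eps$.
\end{lemma}

\begin{proof}
Take $c_0,C_0$ for the level $\Fs(z_*)+1$, and put $\Phi=2C_0(\Fs(z)-\Fs(z_*))+\|w\|_0^2\ge0$. By \eqref{eq:lyap}, $\Phi$ is nonincreasing on $[t_0,\infty)$, and $\Phi(t_0)$ is small with $\delta$. In particular $\|w\|_0\le1$. If $\Phi$ vanishes at some time, the solution is constant afterwards.

While $\Phi>0$ and \eqref{eq:LS} applies, we have $\Phi^\theta\le C\|w\|$. Then \eqref{eq:lyap} gives $\|\dot z\|\le-C\frac d{dt}\Phi^{1-\theta}$. The length travelled before leaving the neighbourhood of \eqref{eq:LS} is thus at most $C\Phi(t_0)^{1-\theta}$. For small $\delta$ the solution cannot leave, and the claim follows.
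\end{proof}

\begin{theorem}[Convergence]\label{thm:conv}
Every solution converges to an equilibrium, in $\Theta$ and with all derivatives on each segment.
\end{theorem}

\begin{proof}
Since $\int_0^\infty\|w\|_0^2\,dt\le\Fs(z_0)$, there are $t_n\to\infty$ with $\|w(t_n)\|_0\to0$. By Lemma \ref{lem:PS} we may assume that $z(t_n)$ tends to an equilibrium $z_\infty$. Lemma \ref{lem:trap} then gives $z(t)\to z_\infty$ in $\Theta$. By smoothness of the semiflow, the curves $\tau\mapsto S_\tau z(t)$ converge to the constant $z_\infty$ in $C^\infty([1,2];\mathbb A)$. Lemma \ref{lem:weak} finishes the proof.
\end{proof}

\subsection{The Sets Attracted by Unstable Equilibria}\label{sec:stable}

The maps $S_t$ are smoothing, so their differentials are not onto. The next lemma is the substitute for invertibility.

\begin{lemma}[Dense range]\label{lem:dense}
For every $z_0\in\Theta$ and $T>0$, the operator $dS_T(z_0):X\to X$ has dense range.
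\end{lemma}

\begin{proof}
Write \eqref{eq:lin} as $\dot y+B(t)y=0$, where
\[
\langle B(t)y,\tilde y\rangle=Q_{z(t)}(y,\tilde y)-\tfrac12\Lambda(z(t))[y,\tilde y].
\]
This bounded form on $X$ is continuous for $t\ge0$, smooth for $t>0$, and satisfies \eqref{eq:garding}. By Lions' theorem \cite[\S26]{Wl87}, each initial value in $Y$ has a unique solution in $L^2(X)\cap W^{1,2}(X^*)\subset C(Y)$ on bounded intervals, depending continuously on that value. After the initial time the solution is smooth in $t$ with values in $X$, by the time regularity theorem \cite[\S27]{Wl87} applied with cut-offs in $t$. The same holds, backwards in time, for the adjoint equation
\begin{equation}\label{eq:adj}
\dot h=A_{z(t)}h-\tfrac12[w,h],\qquad h(T)\in Y .
\end{equation}
Thus $h\in C([0,T];Y)\cap C^\infty((0,T);X)$, and $(y,h)$ is constant in $t$.

\smallskip\noindent\textbf{$\bullet$ If $h(T)\ne0$, then $h(0)\neq0$.}
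Otherwise, let $t_*\in[0,T)$ be the last zero of $h$, and fix $t_1\in(t_*,T)$. On $(t_*,t_1]$ put
\[
\nu=\frac{Q_z(h)+C_0\|h\|_0^2}{\|h\|_0^2},\qquad \varrho=(A_z+C_0-\nu)h .
\]
By \eqref{eq:adj}, $\varrho\in Y$. Also $(\varrho,h)=0$. Writing $\dot Q$ for the time derivative of the form $Q_{z(t)}$, we obtain
\[
\|h\|_0^2\,\dot\nu=\dot Q(h)+2(\varrho,\dot h)=\dot Q(h)+2\|\varrho\|_0^2-(\varrho,[w,h])\ge\dot Q(h)-\tfrac18\|[w,h]\|_0^2 .
\]
The form $Q_z$ depends polynomially on $z$, and $z(t)$ is bounded. Hence $|\dot Q(h)|\le C\|w\|\|h\|^2$. Together with \eqref{eq:garding}, this yields
\[
\dot\nu\ge-C_1\bigl(\|w\|+\|w\|_0^2\bigr)\nu .
\]
The function $\|w\|_0^2$ is integrable on $(0,T)$. By Theorem \ref{thm:local}(c), $C_1\|w(t)\|\le1/(2t)$ for small $t$. Integrating from $t$ to $t_1$ gives $\nu(t)\le C_2t^{-1/2}$. Therefore
\[
\frac d{dt}\log\|h\|_0=\nu-C_0\le C_2t^{-1/2}.
\]
The right-hand side is integrable at $0$, so $\log\|h\|_0$ is bounded below on $(t_*,t_1]$. This contradicts $h(t_*)=0$.

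\smallskip\noindent\textbf{$\bullet$ Density.}
If $h(T)$ is $Y$-orthogonal to the range of $dS_T(z_0)$, then $h(0)$ is orthogonal to $X$. So $h(0)=0$, and hence $h(T)=0$. Thus the range is dense in $Y$, for every $T>0$.

For $0<t<T$, the operator $L_t=dS_{T-t}(z(t))$ extends to a map $Y\to X$, which is bounded by the closed graph theorem. Since $dS_T(z_0)=L_t\,dS_t(z_0)$, the $X$-closure of the range of $dS_T(z_0)$ contains $L_tX$. Finally, $L_ty\to y$ in $X$ as $t\to T$ for each $y\in X$, by Theorem \ref{thm:local}(b).
\end{proof}

We use the pseudo-stable manifold theorem for maps that need not be invertible \cite[Theorem 5.1]{HPS77}; see also \cite{We76}. Let $L$ be a bounded operator preserving a splitting $X=X_1\oplus X_2$, invertible on $X_2$, with $\|L|_{X_1}\|<\rho<\|(L|_{X_2})^{-1}\|^{-1}$. Let $f:X\to X$ be $C^1$ with Lipschitz derivative, let $f(0)=0$, and let $f-L$ have a sufficiently small Lipschitz constant. Then
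\[
\{\zeta:\ \textstyle\sup_{n\ge0}\rho^{-n}\|f^n(\zeta)\|<\infty\}
\]
is the graph of a $C^1$ map $X_1\to X_2$, and $\|f^n(\zeta)\|\le C\rho^n\|\zeta\|$ on this graph.

\begin{theorem}\label{thm:codim}
For every $k\ge0$, the set of $z_0$ with $\ind z_\infty\ge k$ has codimension at least $k$. A nondegenerate equilibrium of index $k$ lies on a $C^1$ submanifold of codimension $k$ whose points flow to it exponentially fast.
\end{theorem}

\begin{proof}
Let $z_*$ be an equilibrium. In the chart centered at $z_*$, \eqref{eq:lin} shows that $S_1$ has differential $L=e^{-A_{z_*}}$ at $0$. Let $X_2$ be the span of the eigenvectors of $A_{z_*}$ with negative eigenvalue, and $X_1$ the closed span of the others. With respect to the inner product $Q_{z_*}+C_0(\cdot,\cdot)$, the gap condition holds for some $\rho>1$.

Multiply $S_1-L$ by a smooth cut-off supported in a small ball. This gives a map $f$ as above that agrees with $S_1$ near $0$. We obtain a neighbourhood $O$ of $z_*$ and a $C^1$ submersion $g:O\to\mathbb R^{\ind z_*}$ which vanishes at every point whose forward $S_1$-orbit stays in $O$.

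Since $\Theta$ is separable, countably many such neighbourhoods $O_j$, centered at equilibria of index at least $k$, cover all these equilibria. Suppose that $\ind z_\infty\ge k$. Then the solution eventually stays in some $O_j$, so $g_j(S_nz_0)=0$ for some $n\in\mathbb N$. By Lemma \ref{lem:dense}, the differential of $g_j\circ S_n$ has dense range in a finite-dimensional space, and is therefore onto. The zero sets of the maps $g_j\circ S_n$ are thus $C^1$ submanifolds of codimension at least $k$. This proves the first assertion.

If $z_*$ is nondegenerate, we can take $\rho<1$. The $f$-orbit of a point of the graph near $0$ then stays in the region where $f=S_1$, and tends to $0$ geometrically. Since the maps $S_t$, $1\le t\le2$, are uniformly Lipschitz near $z_*$, the second assertion follows.
\end{proof}

\subsection{The Morse Index of the Equilibria}\label{sec:index}

\begin{lemma}\label{lem:spline}
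Let $z=(U,V_1,\dots,V_q)$ be an equilibrium.
\begin{itemize}
\item[(a)] If $z$ is regular, then $\J$ is smooth near $U$, $\J(U)=\Fs(z)$, and $U$ is a quantum spline. If also $\ind z=0$, the second variation of $\J$ at $U$ is nonnegative. If in addition $z$ is nondegenerate, $U$ is a strict local minimizer.
\item[(b)] If $z$ is spurious, then $\J$ decreases to first order along an admissible variation of $U$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The point $\pr U(x_l)$ lies outside the cut locus of $\phi_l$, and $\gamma_l$ is the unique minimizing geodesic between them. For admissible $\tilde U$ near $U$, let $\tilde V_l$ be the horizontal lift, ending at $\tilde U(x_l)$, of the minimizing geodesic from $\phi_l$ to $\pr\tilde U(x_l)$. The map $\iota(\tilde U)=(\tilde U,\tilde V_1,\dots,\tilde V_q)$ is smooth and injective, $\iota(U)=z$, and $\J=\Fs\circ\iota$. All assertions follow. For the last one, note that a positive definite $Q_z$ is coercive by \eqref{eq:garding}.

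(b) Suppose that $|\eta_l|>r:=\dist_M(\pr U(x_l),\phi_l)$. Choose a smooth $u$ equal to $\eta_l$ near $x_l$ and to $0$ near the other knots. Put $v_l(s)=s\eta_l$ and $v_j=0$ for $j\neq l$. By $\Lambda(z)y=0$, the first term of \eqref{eq:J} has derivative $-\sigma^{-2}|\eta_l|^2$ along $Ue^{\eps u}$. For $\eps>0$ the $l$-th distance is at most $r+\eps|\eta_l|$, and the others do not change. Hence
\[
\J(Ue^{\eps u})\le\J(U)-\eps\sigma^{-2}|\eta_l|\bigl(|\eta_l|-r\bigr)+O(\eps^2).\qedhere
\]
\end{proof}

Let $X^0=\{v\in W^{1,2}([0,1];\fg):v(0)\in\fk,\ v(1)=0\}$. We claim that for $\eta\in\fm$ and $\gamma(s)=\pr(pe^{s\eta})$, $p\in G$,
\begin{equation}\label{eq:arm}
\mathcal I_\eta|_{X^0}\ \text{ has index }\ind\gamma\text{ and nullity }\nul\gamma .
\end{equation}
Indeed, this form is the Hessian of $\frac12\int|V'|^2$ on the paths from $pK$ to $pe^\eta$. Each such path is uniquely a product $V=\hat c\,k$. Here $\hat c$ is the horizontal lift of $c=\pr V$ ending at $pe^\eta$, and $k$ is a path in $K$ with $k(1)=\mathrm{Id}$. The correspondence $V\leftrightarrow(c,k)$ is a diffeomorphism, and $\int|V'|^2=\int|c'|^2+\int|k'|^2$. The last term has a nondegenerate minimum at $k\equiv\mathrm{Id}$, which proves \eqref{eq:arm}.

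In the next lemma the nullities of the geodesics also count towards the index. This is what allows us to treat arbitrary targets.

\begin{lemma}[Index bound]\label{lem:index}
Every equilibrium satisfies
\[
\ind z\ge\sum_{l=1}^q(\ind\gamma_l+\nul\gamma_l).
\]
In particular, $\ind z\ge\kappa$ if $z$ is not regular.
\end{lemma}

\begin{proof}
By \eqref{eq:second} and \eqref{eq:arm}, there is a subspace $Z\subset\{y\in X:u=0\}$, of dimension equal to the right-hand side, on which $Q_z\le0$.

We show that $Z\cap\ker A_z=0$. Let $y$ be in this intersection. Testing with fields supported inside the $l$-th auxiliary segment gives $v_l''+[\eta_l,v_l']=0$. Now test with $\tilde y\in X$ such that $\tilde v_l(0)=0$ for all $l$. Since $v_l(1)=0$, integration by parts gives
\[
0=Q_z(y,\tilde y)=\sigma^{-2}\sum_l\langle v_l'(1),\tilde u(x_l)\rangle .
\]
The values $\tilde u(x_l)$ are arbitrary. Thus $v_l'(1)=v_l(1)=0$, and $v_l\equiv0$.

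If $y\in Z$ has no component in the negative eigenspaces of $A_z$, then $Q_z(y)\le0$ forces $y\in\ker A_z$, so $y=0$. Hence $Z$ projects injectively into the sum of the negative eigenspaces. This proves the inequality.

If $z$ is not regular, some $\gamma_l$ is non-minimizing on $[0,1+\eps]$ for every $\eps>0$. By the Morse index theorem \cite[\S15]{Mi63}, this extension has index $\ind\gamma_l+\nul\gamma_l$ for small $\eps$. That number is at least $\kappa$ by \eqref{eq:kappa}.
\end{proof}

The following computation is classical; compare \cite[\S\S20--23]{Mi63}.

\begin{lemma}\label{lem:kappa}
We have $\kappa(\SU)=2$ and $\kappa(\mathbb{CP}^{N-1})=1$. If $M$ is not simply connected, then $\kappa(M)=0$.
\end{lemma}

\begin{proof}
Let $\eta\in\fg$ have eigenvalues $\ii\theta_1,\dots,\ii\theta_N$. The geodesic $e^{s\eta}$ has index
\[
2\sum_{j<k}\#\{n\ge1:\ 2\pi n<|\theta_j-\theta_k|\}.
\]
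If this is less than $2$, there is $c\in\mathbb R$ with $|\theta_j-c|\le\pi$ for all $j$. Any $\tilde\eta\in\fg$ with $e^{\tilde\eta}=e^\eta$ has eigenvalues $\ii(\theta_j+2\pi n_j)$, with integers $n_j$ of sum zero. Then
\[
|\tilde\eta|^2-|\eta|^2=4\pi\sum_jn_j(\theta_j-c)+4\pi^2\sum_jn_j^2\ge0,
\]
so the geodesic is minimizing. On the other hand, $\theta=(\pi+\eps,0,\dots,0,-\pi-\eps)$ with small $\eps>0$ gives index $2$, and a geodesic of positive index is not minimizing.

The metric on $\mathbb{CP}^{N-1}$ is a multiple of the Fubini--Study metric. Its geodesics minimize up to the first conjugate point, which has multiplicity one. Finally, a shortest based loop in a nontrivial homotopy class is a non-minimizing geodesic of index zero.
\end{proof}

\begin{lemma}\label{lem:sard}
For almost every choice of $H_0,\phi_1,\dots,\phi_q$ (and $H_q$), all equilibria are nondegenerate.
\end{lemma}

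\begin{proof}
Let $(a,b,\eta_1,\dots,\eta_q)\in\fg\times\fg\times\fm^q$, with $b=0$ in the free case. Solve \eqref{eq:equil} for $\xi\in C^1(I)$ with $\xi(x_q)=a$ and $\xi'(x_q)=b$. The solution exists on all of $I$, because $\langle\xi'',\xi'\rangle=\langle\mu,\xi'\rangle$. Define $U$ by $U'=U\xi$ and $U(x_0)=p_0$, and put $V_l(s)=U(x_l)e^{(s-1)\eta_l}$. Let
\[
\Psi(a,b,\eta_1,\dots,\eta_q)=\bigl(H(x_0),H(x_q),\pr V_1(0),\dots,\pr V_q(0)\bigr),
\]
where $H(x_q)$ is omitted in the free case. This is a smooth map between manifolds of equal dimension. The equilibria for given data correspond to the points of the fiber of $\Psi$ over those data.

Let $z$ be an equilibrium and $y\in\ker A_z$. By \eqref{eq:dLambda}, $\Lambda(ze^{\eps y})$ has zero derivative at $\eps=0$. The integration by parts in Lemma \ref{lem:weak} then shows that $\chi=u'+[\xi,u]$ and $\chi_l=v_l'+[\eta_l,v_l]$ satisfy the linearizations of \eqref{eq:bc1} and \eqref{eq:equil}. In particular, each $\chi_l$ is a constant in $\fm$.

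The fields $\chi,\chi_l$ determine $y$ through $u(x_0)=0$ and $v_l(1)=u(x_l)$. So $y$ is the derivative of the above family in the direction $(\chi(x_q),\chi'(x_q),\chi_1,\dots,\chi_q)$. Since $y\in X$, this direction lies in $\ker d\Psi$. If the data are a regular value of $\Psi$, it follows that $y=0$. Sard's theorem concludes the proof.
\end{proof}

\subsection{The Spurious Equilibria and the Proof of the Main Theorem}\label{sec:spurious}

\begin{theorem}\label{thm:many}
For all data there are spurious equilibria of arbitrarily large energy.
\end{theorem}

\begin{proof}
At an equilibrium that is not spurious, $|\eta_l|\le\operatorname{diam}M$ for all $l$. By \eqref{eq:H} and \eqref{eq:equil}, $H'$ is then Lipschitz with constant $q\sigma^{-2}\operatorname{diam}M$. Either $H'(x_q)=0$, or the mean value of $H'$ is prescribed. These equilibria therefore have bounded energy. It remains to show that the critical values of $\Fs$ are unbounded, which we do by Serre's argument for geodesics.

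Suppose that all critical values are smaller than $b$. Fix $z^*=(U^*,V_1^*,\dots,V_q^*)\in\Theta$, and let $\Omega$ be the space of $W^{1,2}$ paths in $M$ from $\phi_1$ to $\pr U^*(x_1)$. Define $j:\Omega\to\Theta$ by replacing $V_1^*$ with the horizontal lift of the given path that ends at $U^*(x_1)$. Define $r:\Theta\to\Omega$ by following first $\pr V_1$, then $\pr U|_{I_1}$ backwards, and then $\pr U^*|_{I_1}$. Both maps are continuous, and $r\circ j$ is homotopic to the identity.

The map $r$ sends $\{\Fs<b\}$ into a sublevel set $\Omega'=\{\int|\gamma'|^2<b'\}$. Approximation by broken geodesics shows that $\Omega'$ has the homotopy type of a finite-dimensional manifold \cite[\S16]{Mi63}. By Theorem \ref{thm:conv}, the increasing open sets $\{\Fs\circ S_t<b\}$ cover $\Theta$. Hence $r\circ S_t\circ j$, which is homotopic to the identity, maps any given compact subset of $\Omega$ into $\Omega'$ for large $t$. Every homology class of $\Omega$ thus comes from $\Omega'$, and the homology of $\Omega$ vanishes in high degrees.

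However, $\pi_1(M)\cong\pi_0(K)$ is finite, so the universal cover of $M$ is a closed simply connected manifold of positive dimension. Each component of $\Omega$ is homotopy equivalent to the loop space of this cover. By Serre's theorem \cite{Se51}, that loop space has nonzero homology in infinitely many degrees. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:sharp}
Under the hypotheses of Theorem \ref{thm:main}(v), there are $H_0,\phi_1,\dots,\phi_q$ (and $H_q$) admitting a nondegenerate spurious equilibrium of index $\kappa$.
\end{theorem}

\begin{proof}
Choose $\eta\in\fm$ such that $\pr(e^{s\eta})$, $0\le s\le1$, is non-minimizing and has index $\kappa$. Shortening it slightly, we may assume that its nullity is zero. For $a_0\in\fg$ commuting with $\eta$, put
\[
\xi(x)=a_0+\frac{(x-x_q)^2}{2\sigma^2}\,\eta,\qquad \eta_q=\eta,\qquad \eta_l=0\quad(l<q).
\]
Define $U$, $V_l$, and the data as in the proof of Lemma \ref{lem:sard}. Then \eqref{eq:equil} holds and $\xi'(x_q)=0$. So we have a spurious equilibrium $z$, in both the free and the clamped case. It remains to choose $a_0$.

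By \eqref{eq:arm}, $\mathcal I_\eta$ is nondegenerate on $X^0$ with index $\kappa$. By the Fredholm alternative, each $a\in\fg$ determines a unique $v^a$ with $v^a(0)\in\fk$ and $v^a(1)=a$ that is $\mathcal I_\eta$-orthogonal to $X^0$. The quadratic form $\beta(a)=\mathcal I_\eta(v^a)$ depends only on $\eta$. We have the $Q_z$-orthogonal splitting
\[
X=X^+\oplus X^0,\qquad X^+=\{y\in X:v_q=v^{u(x_q)}\},
\]
where $X^0$ is placed in the last component. It suffices to make $Q_z$ positive definite on $X^+$.

For $y\in X^+$, integrate by parts in \eqref{eq:second}, using $u(x_0)=0$ and $\xi'(x_q)=0$:
\begin{equation}\label{eq:Qplus}
Q_z(y)=\|\chi'\|_{L^2}^2+\sigma^{-2}\Bigl(\beta(u(x_q))-\int_I\langle[u,\eta],\chi\rangle\Bigr)+\sigma^{-2}\sum_{l<q}\|v_l'\|_{L^2}^2 .
\end{equation}
Since $\chi(x_0)=u(x_0)=0$, $u'+[\xi,u]=\chi$, and $\ad\xi$ is skew,
\begin{equation}\label{eq:sup}
\|\chi\|_{C^0}+\|u\|_{C^0}\le C\|\chi'\|_{L^2},
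\end{equation}
with $C$ depending only on $I$. The middle term of \eqref{eq:Qplus} is thus at least $-C\sigma^{-2}\|\chi'\|_{L^2}^2$. This proves positivity for large $\sigma$, with $a_0=0$.

Now let $\sigma$ be arbitrary, and let $\fk=0$ or $[\fm,\fm]\subset\fk$. Take a maximal abelian subspace $\mathfrak a$ of $\fm$ containing $\eta$, and a maximal abelian subalgebra $\ft\supset\mathfrak a$ of $\fg$. For $a\in\ft$, the component $a_\fm$ commutes with $\mathfrak a$ under either hypothesis. Hence $a_\fm\in\mathfrak a$, and both $a_\fm$ and $a_\fk$ commute with $\eta$. For $v(s)=a_\fk+sa_\fm$ and $\tilde v\in X^0$ we get
\[
\mathcal I_\eta(v,\tilde v)=\langle a_\fm,\tilde v(1)-\tilde v(0)\rangle=0 .
\]
So $v^a=v$ and $\beta(a)=|a_\fm|^2\ge0$ on $\ft$. Writing $a_\perp$ for the component of $a$ in $\ft^\perp$, we conclude that
\begin{equation}\label{eq:beta}
\beta(a)\ge-C|a||a_\perp|,\qquad |[a,\eta]|\le C|a_\perp|\qquad(a\in\fg).
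\end{equation}

Take $a_0=\omega a_1$, where $a_1\in\ft$ has distinct eigenvalues and $\omega$ is large. The operator $P=\ad\xi|_{\ft^\perp}$ is skew and invertible, with $|P^{-1}|+|(P^{-1})'|\le C/\omega$. The function $f=u_\perp-P^{-1}\chi_\perp$ satisfies
\[
f'+Pf=-(P^{-1}\chi_\perp)',\qquad f(x_0)=0 .
\]
Therefore $\|f\|_{C^0}\le\int_I|(P^{-1}\chi_\perp)'|$, and so $\|u_\perp\|_{C^0}\le C\omega^{-1}\|\chi'\|_{L^2}$. By \eqref{eq:sup} and \eqref{eq:beta}, the middle term of \eqref{eq:Qplus} is at least $-C\omega^{-1}\|\chi'\|_{L^2}^2$, with $C$ independent of large $\omega$. Thus $Q_z$ is positive definite on $X^+$ once $\omega$ is large enough.
\end{proof}

\begin{proof}[\bf The Proof of Theorem \ref{thm:main}]
The values of $\kappa$ are given by Lemma \ref{lem:kappa}. Part (i) follows from Theorem \ref{thm:local}, the continuation argument in \S\ref{sec:long}, and Theorem \ref{thm:conv}. Part (iv) is Theorem \ref{thm:many}.

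\smallskip\noindent\textbf{(ii).}
A limit that is not regular has index at least $\kappa$, by Lemma \ref{lem:index}. Theorem \ref{thm:codim} and Lemma \ref{lem:spline}(a) give the first two assertions.

Let $\kappa\ge1$, and let $O\subset\Theta$ be open and nonempty. The function $z_0\mapsto\Fs(z_\infty)=\inf_t\Fs(S_tz_0)$ is upper semicontinuous and takes finitely many values below any level. So it attains its minimum over $O$ on a nonempty open set $O'$.

The map $z_0\mapsto z_\infty$ is continuous on $O'$. To see this, fix $z_0\in O'$ and $\eps>0$, and take $z_*=z_\infty$ in Lemma \ref{lem:trap}. Its hypotheses hold for the solution from $z_0$ at some time $t_0$. They then hold for all nearby initial data in $O'$, whose limits therefore lie within $2\eps$ of $z_*$.

Regularity is an open condition on equilibria, because the distance to the cut point depends continuously on the direction. Since the exceptional set is meagre, $O'$ contains a point with regular limit, and hence an open set of such points. As $O$ was arbitrary, (ii) follows.

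\smallskip\noindent\textbf{(iii).}
By Theorem \ref{thm:codim}, the set $\{z_0:\ind z_\infty\ge1\}$ has codimension at least $1$. Outside it the limit has index zero, and it is regular by Lemma \ref{lem:index}. Lemma \ref{lem:spline}(a) gives the first assertion. For the data of Lemma \ref{lem:sard}, the limit is also nondegenerate, so $U_\infty$ is a strict local minimizer. By Theorem \ref{thm:codim}, $z_\infty$ attracts a whole neighbourhood exponentially fast. The complement of the exceptional set is therefore open, and the convergence there is exponential.

\smallskip\noindent\textbf{(v).}
Theorems \ref{thm:sharp} and \ref{thm:codim} provide the required submanifold $W$ of codimension $\kappa$. An embedded $C^1$ submanifold of larger codimension meets $W$ in a locally closed set. Comparing tangent spaces shows that this set has empty interior in $W$, so it is nowhere dense in $W$. By Baire's theorem, countably many such sets cannot cover $W$.
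\end{proof}

\begin{thebibliography}{99}

\bibitem{An90} S. B. Angenent, Nonlinear analytic semiflows. \textit{Proc. Roy. Soc. Edinburgh Sect. A} 115 (1990), 91--107.

\bibitem{BT73} C. Bardos and L. Tartar, Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines. \textit{Arch. Rational Mech. Anal.} 50 (1973), 10--25.

\bibitem{BHM12} D. C. Brody, D. D. Holm, and D. M. Meier, Quantum splines. \textit{Phys. Rev. Lett.} 109 (2012), 100501.

\bibitem{BHM13} C. L. Burnett, D. D. Holm, and D. M. Meier, Inexact trajectory planning and inverse problems in the Hamilton--Pontryagin framework. arXiv:1304.3744 (2013).

\bibitem{Cr62} R. Crittenden, Minimum and conjugate points in symmetric spaces. \textit{Canad. J. Math.} 14 (1962), 320--328.

\bibitem{FM20} P. M. N. Feehan and M. Maridakis, \L ojasiewicz--Simon gradient inequalities for analytic and Morse--Bott functions on Banach spaces. \textit{J. Reine Angew. Math.} 765 (2020), 35--67; arXiv:1510.03817.

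\bibitem{GHMRV12} F. Gay-Balmaz, D. D. Holm, D. M. Meier, T. S. Ratiu, and F.-X. Vialard, Invariant higher-order variational problems. \textit{Commun. Math. Phys.} 309 (2012), 413--458.

\bibitem{GGP03} R. Giamb\`o, F. Giannoni, and P. Piccione, Optimal control on Riemannian manifolds by interpolation. \textit{Math. Control Signals Syst.} 16 (2003), 278--296.

\bibitem{HRW19} B. Heeren, M. Rumpf, and B. Wirth, Variational time discretization of Riemannian splines. \textit{IMA J. Numer. Anal.} 39 (2019), 61--104.

\bibitem{He81} D. Henry, \textit{Geometric Theory of Semilinear Parabolic Equations}. Lecture Notes in Math. 840, Springer, 1981.

\bibitem{HPS77} M. W. Hirsch, C. C. Pugh, and M. Shub, \textit{Invariant Manifolds}. Lecture Notes in Math. 583, Springer, 1977.

\bibitem{LSJR16} J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, Gradient descent only converges to minimizers. \textit{Proc. Mach. Learn. Res.} 49 (2016), 1246--1257.

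\bibitem{LLT26} C.-C. Lin, Y.-K. Lue, and D. T. Tran, Existence of quantum splines via fourth-order gradient flows. arXiv preprint, February 2026.

\bibitem{LT26} C.-C. Lin and D. T. Tran, Higher-order Riemannian spline interpolation problems: a unified approach via gradient flows. \textit{Math. Ann.} 394 (2026), no. 61; arXiv:2312.10513.

\bibitem{Lu95} A. Lunardi, \textit{Analytic Semigroups and Optimal Regularity in Parabolic Problems}. Birkh\"auser, 1995.

\bibitem{Mi63} J. Milnor, \textit{Morse Theory}. Ann. of Math. Stud. 51, Princeton University Press, 1963.

\bibitem{NHP89} L. Noakes, G. Heinzinger, and B. Paden, Cubic splines on curved spaces. \textit{IMA J. Math. Control Inform.} 6 (1989), 465--473.

\bibitem{Sc13} P. Schrader, Existence of variationally defined curves in complete Riemannian manifolds. arXiv:1312.5414 (2013).

\bibitem{Se51} J.-P. Serre, Homologie singuli\`ere des espaces fibr\'es. Applications. \textit{Ann. of Math.} 54 (1951), 425--505.

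\bibitem{Si83} L. Simon, Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. \textit{Ann. of Math.} 118 (1983), 525--571.

\bibitem{We13} J. Weber, Morse homology for the heat flow. \textit{Math. Z.} 275 (2013), 1--54; A backward $\lambda$-lemma for the forward heat flow, arXiv:1210.3897.

\bibitem{We76} J. C. Wells, Invariant manifolds of non-linear operators. \textit{Pacific J. Math.} 62 (1976), 285--293.

\bibitem{Wl87} J. Wloka, \textit{Partial Differential Equations}. Cambridge University Press, 1987.

\end{thebibliography}
\end{document}
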